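# Monogamy of Rényi Correlations in Time: Singling Out the Sandwiched Divergence at Orders Between One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual informations of a Markov process, classical or quantum, obey a monogamy inequality that detects memory missed by data processing. Data processing holds for many Rényi divergences, and we ask which of them also obey monogamy. We work in finite dimensions with the information $J=(Q-1)/(\alpha-1)$, where $Q$ is the quantity inside the logarithm of the divergence, evaluated on a two-time state and the product of its marginals. First, we prove that the sandwiched divergence is monogamous for $1<\alpha\le2$. For $\alpha<2$ this follows from an identity expressing its $Q$ as a limit of ordinary relative entropies. Second, we classify the monogamous $Q$ among those that are unitarily invariant, additive on direct sums, multiplicative on tensor products and equal to the classical expression on numbers. For $1<\alpha<2$ only the sandwiched one survives, for $\alpha=2$ exactly a one-parameter family does, and for $0<\alpha<1$ or $\alpha>2$ none does. We also give non-Markovian processes that violate the Rényi inequalities while satisfying Shannon monogamy and data processing.

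## I. Introduction

A Markov model asserts that the present state of a system carries everything about its past that matters for its future. Testing this directly requires joint statistics at many times, so it is valuable to know what the assumption implies for two times at once. The familiar answer is data processing. Capela, Céleri, Modi and Chaves [1] showed that a Markov chain $X_1\to X_2\to X_3\to X_4$ can be tested further with the monogamy inequality

$$I_{1,4}+I_{2,3}\ \ge\ I_{1,3}+I_{2,4},\tag{1}$$

where $I_{i,j}$ is the mutual information between times $i$ and $j$. They later extended it to quantum Markov processes [2], where it follows from strong subadditivity [3].

Data processing is not specific to the Shannon and von Neumann entropies. In suitable parameter ranges it holds for the Petz [4], sandwiched [5, 6], $\alpha$-$z$ [7] and geometric [8] Rényi divergences (see [9] for a review). Each therefore gives a witness of non-Markovianity. The proof of (1), in contrast, relies on cancellations between entropies that have no evident Rényi counterpart. Which quantum Rényi divergences, if any, give monogamous temporal correlations?

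Earlier work covers two special situations. For classical variables, the tensorization of $\Phi$-entropies [10] and the supermodularity of $f$-divergences [11] apply to the power functions of order $1<\alpha\le2$. The classical case of our inequality is essentially contained in those works. For quantum states, Pitrik and Virosztek [12], using a result of Chen and Tropp [13], proved a dimension-weighted strong subadditivity for $\operatorname{Tr}\rho^\alpha$ in the same range. Their reference states are maximally mixed, so they commute with everything and all quantum Rényi divergences coincide. In a quantum Markov process the reference is the product of the actual marginals, which need not commute with the two-time state. Rényi versions of the conditional mutual information have also been studied [14, 15], but these are functions of a joint tripartite state, whereas we need terms that each involve only two times.

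We find that monogamy does extend to the noncommuting case, and that it is very selective. For finite-dimensional systems, and with the logarithm removed as in Eq. (3) below, the sandwiched information is monogamous for $1<\alpha\le2$. Within the class of divergences defined in Sec. II, it is the only monogamous one when $1<\alpha<2$. In particular, the Petz and geometric informations of these orders satisfy data processing but violate monogamy on some Markov processes.

Section II fixes the definitions. Section III presents the inequalities, the identity behind them and some examples. Section IV gives the classification, and Sec. V interprets the size of a violation. We conclude in Sec. VI. The proofs of the three theorems are in the Appendix.

## II. Rényi divergences, two-time states and Markov processes

All systems are finite dimensional, channels are completely positive and trace preserving, and logarithms are natural.

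A quantum Rényi divergence of order $\alpha\in(0,1)\cup(1,\infty)$ has the form $(\alpha-1)^{-1}\log Q$ on states. We call $Q$ a *Rényi functional of order $\alpha$* if it assigns a real number to every pair of matrices $\rho\ge0$, $\sigma>0$ of equal size, not necessarily normalized, and satisfies

- **(R1)** $Q(U\rho U^\dagger\|U\sigma U^\dagger)=Q(\rho\|\sigma)$ for unitary $U$;
- **(R2)** $Q(\rho\oplus\rho'\|\sigma\oplus\sigma')=Q(\rho\|\sigma)+Q(\rho'\|\sigma')$;
- **(R3)** $Q(\rho\otimes\rho'\|\sigma\otimes\sigma')=Q(\rho\|\sigma)\,Q(\rho'\|\sigma')$;
- **(R4)** $Q(r\|s)=r^\alpha s^{1-\alpha}$ for numbers $r\ge0$, $s>0$.

These are the algebraic parts of the usual axioms [5, 16]. We assume neither continuity nor data processing. The conditions fix $Q$ on commuting pairs, and all four families of divergences named above satisfy them. Two examples will be central:

$$\widetilde Q_\alpha(\rho\|\sigma)=\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha},\qquad Q_{2,\beta}(\rho\|\sigma)=\operatorname{Tr}\rho\,\sigma^{-\beta}\rho\,\sigma^{\beta-1}\quad(0\le\beta\le\tfrac12).\tag{2}$$

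The first is the sandwiched functional. The second has order two and underlies a family of quantum $\chi^2$ divergences of Temme et al. [17]. It runs from the Petz functional at $\beta=0$ to $\widetilde Q_2$ at $\beta=1/2$.

The information associated with $Q$ is

$$J(A:B)=\frac{Q(\rho_{AB}\|\rho_A\otimes\rho_B)-1}{\alpha-1},\tag{3}$$

with each system restricted to the support of its marginal. It is an increasing function of the corresponding Rényi divergence, so the two give the same data processing tests. For $\widetilde Q_\alpha$ it tends to $I(A:B)$ as $\alpha\to1$. Section III A shows why the logarithm has to be removed.

Following [2], a quantum Markov process is a sequence of states $\rho_{i+1}=\Lambda_i(\rho_i)$ generated by channels $\Lambda_i$. If $\psi_i$ purifies $\rho_i$, the two-time state for $i<j$ is

$$\rho_{i,j}=(\mathrm{id}\otimes\Lambda_{j-1}\circ\cdots\circ\Lambda_i)(\psi_i),$$

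and $J_{i,j}$ is its information. For a classical process, $J_{i,j}$ is computed from $p(x_i,x_j)$. We call $Q$ *monogamous* if

$$J_{1,4}+J_{2,3}\ \ge\ J_{1,3}+J_{2,4}\tag{4}$$

for every quantum Markov process. As shown in Appendix A, this is equivalent to

$$J(A:B)+J(A':B')\ \ge\ J(A':B)+J(A:B')\tag{5}$$

for every state $\rho_{AB}$ and all local channels $\mathcal N:A\to A'$ and $\mathcal M:B\to B'$. Classical Markov chains are the case $\rho_{AB}=p(x_2,x_3)$, $\mathcal N=p(x_1|x_2)$, $\mathcal M=p(x_4|x_3)$ of (5). Data processing is the case where one of the channels discards its input.

## III. Monogamy inequalities beyond the von Neumann entropy

Our first result holds for arbitrary product references. The output space of each channel is restricted to the support of the image of its reference.

**Theorem 1.** *Let $Q=\widetilde Q_\alpha$ with $1<\alpha\le2$, or $Q=Q_{2,\beta}$ with $0\le\beta\le1/2$. For all matrices $\rho_{AB}\ge0$, $\sigma_A>0$, $\tau_B>0$ and all channels $\mathcal N$ on $A$ and $\mathcal M$ on $B$,*

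$$\begin{aligned}&Q(\rho\,\|\,\sigma\otimes\tau)+Q\big((\mathcal N\otimes\mathcal M)\rho\,\|\,\mathcal N\sigma\otimes\mathcal M\tau\big)\\&\qquad\ge Q\big((\mathcal N\otimes\mathrm{id})\rho\,\|\,\mathcal N\sigma\otimes\tau\big)+Q\big((\mathrm{id}\otimes\mathcal M)\rho\,\|\,\sigma\otimes\mathcal M\tau\big).\end{aligned}\tag{6}$$

*In particular, taking $\sigma=\rho_A$ and $\tau=\rho_B$, these functionals are monogamous.*

For maximally mixed references and partial traces, (6) is Theorem 4 of [12]. Dividing by $\alpha-1$ and letting $\alpha\to1$ gives strong subadditivity.

The proof reduces the Rényi inequality to the von Neumann one on a larger system. For positive definite matrices, write the relative entropy as

$$D(X\|Y)=\operatorname{Tr}X(\log X-\log Y)-\operatorname{Tr}(X-Y).$$

**Theorem 2.** *For $1<\alpha<2$ there are explicit matrices $K_m>0$ and rank-one matrices $P_m\ge0$, depending only on $\alpha$ and $m$, such that for all matrices $\rho\ge0$ and $\sigma>0$,*

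$$\widetilde Q_\alpha(\rho\|\sigma)=\frac{\sin\big(\pi(\alpha-1)\big)}{\pi}\,\lim_{m\to\infty}D\big(K_m\otimes\sigma+P_m\otimes\rho\ \big\|\ K_m\otimes\sigma\big).\tag{7}$$

Both arguments of $D$ are linear in $(\rho,\sigma)$. A channel applied to $\rho$ and $\sigma$ therefore acts on them as the same channel, leaving the auxiliary system untouched. The fractional powers of $\sigma$ are produced by that auxiliary system.

Equation (7) has two antecedents. When the reference is the identity, power functions can be written as integrals of entropies of shifted matrices $X+\lambda\mathbb 1$, as in [12, Sec. 2.2]. The determinant used in our proof is the standard one from the theory of rank-one perturbations [18].

Longer chains follow from four steps. Composing channels in (4) gives $J_{i,l}+J_{j,k}\ge J_{i,k}+J_{j,l}$ whenever $i\le j<k\le l$. Hence, for the functionals of Theorem 1, every Markov process of even length $n$ and every permutation $f$ of $\{1,\dots,n/2\}$ satisfy

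$$\sum_{i=1}^{n/2}J_{i,\,n+1-i}\ \ge\ \sum_{i=1}^{n/2}J_{i,\,n+1-f(i)}.\tag{8}$$

This is the usual exchange argument for Monge arrays [19]. If $i<j$ and $f(i)>f(j)$, swapping these two values does not decrease the right-hand side, and finitely many such swaps lead to the identity. The limit $\alpha\to1$ gives the families conjectured in [1, 2].

### A. Examples

**A process that Shannon monogamy misses.** Let $X_2=X_3=Z$ be uniform on $L\ge3$ symbols. Let $X_1$ and $X_4$ be copies of $Z$ that may be replaced by an erasure symbol. Independently of $Z$, one of three equally likely events occurs: only $X_1$ is erased, only $X_4$ is erased, or neither is. With $a=\alpha-1>0$, the two-time values of $Q$ are

$$Q_{2,3}=L^a,\qquad Q_{1,2}=Q_{1,3}=Q_{2,4}=Q_{3,4}=\frac{2L^a+1}{3},\qquad Q_{1,4}=\frac{(3L/4)^a+2(3/2)^a}{3}.$$

Since $L^a+1\ge2L^{a/2}\ge2(3/2)^a$, we have $Q_{2,3}\ge Q_{1,3}\ge Q_{1,4}$. Thus all pairwise data processing inequalities hold, at every order $\alpha\ge1$. The monogamy gap is

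$$M_\alpha:=J_{1,3}+J_{2,4}-J_{1,4}-J_{2,3}=\frac{L^a\big[1-(3/4)^a\big]-2\big[(3/2)^a-1\big]}{3a}.$$

Its Shannon limit is $\frac13\log\frac{16}{27}<0$, so (1) holds for every $L$. However, $M_2=(L-4)/12$ is positive from $L=5$ on. For any fixed $\alpha\in(1,2]$, the gap is positive once $L$ is large enough.

**Stationary quantum dynamics.** Suppose that the same channel acts at each step and that the system starts in a fixed state of that channel, for instance a thermal state. Then $J_{i,j}=J(j-i)$, and Theorem 1 gives

$$J(t+2)+J(t)\ge2J(t+1).$$

The sandwiched information of order $1<\alpha\le2$ must therefore decay convexly. A decay that speeds up witnesses memory even if no revival occurs.

**Why the logarithm is removed.** Let $X_2=X_3=(F,Z)$, where $F$ is a fair bit and $Z$ is independent and uniform on $L\ge2$ symbols. Both $X_1$ and $X_4$ reveal $F$. In addition, $X_1$ reveals $Z$ when $F=0$, and $X_4$ reveals $Z$ when $F=1$. This is a Markov chain with

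$$Q_{1,4}Q_{2,3}=4^aL^a<4^a\Big(\frac{L^a+1}{2}\Big)^2=Q_{1,3}Q_{2,4}.$$

So for every $\alpha>1$, the logarithmic version of (4) fails already on classical Markov chains.

## IV. Divergences compatible with monogamy

The list in Theorem 1 is complete.

**Theorem 3.** *A functional $Q$ satisfying (R1)–(R4), of order $\alpha\in(0,1)\cup(1,\infty)$, is monogamous if and only if either*

1. *$1<\alpha<2$ and $Q=\widetilde Q_\alpha$, or*
2. *$\alpha=2$ and $Q=Q_{2,\beta}$ for some $\beta\in[0,1/2]$.*

*The same conclusion holds if (5) is required only for classical $A$ and $A'$.*

The mechanism is as follows. Monogamy forces the information lost in a channel to be a convex function of the input state. For $1<\alpha<2$, this convexity forces $Q(\rho\|\sigma)$ to increase with $\rho$ in the operator order. The Petz functional $\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$ fails at this point, because $t^\alpha$ is not operator monotone. The standard pinching argument [16, 20] then leaves only the sandwiched functional. At $\alpha=2$, convexity instead forces $Q$ to be quadratic in $\rho$, and multiplicativity becomes d'Alembert's functional equation.

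It is known that data processing makes the sandwiched divergence the smallest additive quantum extension of the classical one [16]. For $1<\alpha<2$, Theorem 3 shows that monogamy supplies the matching upper bound within the class (R1)–(R4).

## V. Interpretation of a monogamy violation

In [1], the violation of (1) was shown to be at most $I(X_1:X_3|X_2)+I(X_1X_2:X_4|X_3)$, which in turn bounds the non-Markovian causal influences from below. The first of these statements has an analogue for every functional of Theorem 1.

Take any four-party state, for example the joint distribution of an arbitrary classical process. Apply (5) with $A=X_1X_2$ and $B=X_3X_4$, letting the channels discard $X_2$ and $X_3$. Together with data processing, this gives

$$J(X_1X_2:X_3X_4)+J_{1,4}\ \ge\ J(X_1:X_3X_4)+J(X_1X_2:X_4)\ \ge\ J_{1,3}+J_{2,4},$$

where $J_{i,j}$ now refers to the two-party marginals. Therefore

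$$M_\alpha\ \le\ J(X_1X_2:X_3X_4)-J(X_2:X_3).\tag{9}$$

The right-hand side is the excess of the information between past and future over that between the two adjacent times. It vanishes for a classical Markov chain, where the outer variables can be generated locally from the inner ones. For $\widetilde Q_\alpha$, it tends to the sum of conditional mutual informations above as $\alpha\to1$. A violation measured on pairs thus bounds a four-time memory effect from below.

## VI. Discussion

We asked which Rényi divergences give monogamous correlations along a Markov process, and answered this for finite-dimensional systems and functionals obeying (R1)–(R4). The answer provides a continuous family of tests of quantum Markovianity. It also characterizes the sandwiched divergence of order $1<\alpha<2$ by a single inequality, with no regularity assumption.

The identity (7) may be useful elsewhere. It transfers to $\widetilde Q_\alpha$ those linear inequalities for the relative entropy that remain valid in the presence of the auxiliary system. Data processing for $1<\alpha<2$ is the simplest instance.

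We have not treated informations in which a reference state is optimized, or divergences such as the measured ones that violate (R3). Whether these obey monogamy is a natural next question.

## Appendix

### A. Equivalence of the temporal and bipartite inequalities

We use a standard consequence of the uniqueness of purifications. If $\psi_{RS}$ is pure and $\omega_{R'S}$ has the same marginal on $S$, then $\omega$ is obtained from $\psi$ by a channel $R\to R'$.

Given a Markov process, the state $(\mathrm{id}\otimes\Lambda_1)\psi_1$ has marginal $\rho_2$, so it equals $(\mathcal N\otimes\mathrm{id})\psi_2$ for some channel $\mathcal N$. With $\mathcal M=\Lambda_3$, it follows that

$$\rho_{1,3}=(\mathcal N\otimes\mathrm{id})\rho_{2,3},\qquad\rho_{2,4}=(\mathrm{id}\otimes\mathcal M)\rho_{2,3},\qquad\rho_{1,4}=(\mathcal N\otimes\mathcal M)\rho_{2,3}.\tag{10}$$

Thus (5) implies (4).

Conversely, let $\rho_{AB}$, $\mathcal N$ and $\mathcal M$ be given. Let $\psi_2$ on $AS_2$ purify $\rho_A$, and let $\psi_1$ on $A'S_1$ purify $\mathcal N\rho_A$. The same fact provides channels $\Lambda_1:S_1\to S_2$ and $\Lambda_2:S_2\to B$ with

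$$(\mathrm{id}\otimes\Lambda_1)\psi_1=(\mathcal N\otimes\mathrm{id})\psi_2,\qquad(\mathrm{id}\otimes\Lambda_2)\psi_2=\rho_{AB}.$$

Start from the marginal of $\psi_1$ on $S_1$ and set $\Lambda_3=\mathcal M$. This process has $\rho_{2,3}=\rho_{AB}$ and satisfies (10), so (4) implies (5).

### B. Derivation of the relative entropy representation (Theorem 2)

Put $\theta=1-1/\alpha$ and $d\nu(\lambda)=\pi^{-1}\sin(\pi\theta)\,\lambda^{\theta-1}d\lambda$ on $(0,\infty)$. Euler's integral $\int_0^\infty y^{c-1}(1+y)^{-1}dy=\pi/\sin(\pi c)$, valid for $0<c<1$, gives

$$\int_0^\infty\frac{d\nu(\lambda)}{u+\lambda s}=u^{-1/\alpha}s^{-\theta}\qquad(u,s>0).$$

On $\mathbb C^{m^2}$, define

$$K_m=\sum_{j=1}^{m^2}\frac jm|j\rangle\langle j|,\qquad|v_m\rangle=\sum_{j=1}^{m^2}\sqrt{w_j}\,|j\rangle,\qquad P_m=|v_m\rangle\langle v_m|,$$

where $w_j$ is the $\nu$-measure of the interval $\big((j-1)/m,\,j/m\big]$. Set

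$$g_m(u,s)=\sum_{j=1}^{m^2}\frac{w_j}{u+js/m}=\int_0^m\frac{d\nu(\lambda)}{u+s\lceil m\lambda\rceil/m}.$$

The last integrand is at most $(u+s\lambda)^{-1}$ and converges to it. Hence

$$0\le g_m(u,s)\le u^{-1/\alpha}s^{-\theta},\qquad\lim_{m\to\infty}g_m(u,s)=u^{-1/\alpha}s^{-\theta}.\tag{11}$$

Next we express the relative entropy through determinants. For $X,Y>0$, direct differentiation gives

$$\frac{d}{du}D(X+u\|Y+u)=\log\frac{\det(X+u)}{\det(Y+u)}-\operatorname{Tr}(X-Y)(Y+u)^{-1}.$$

Moreover $D(X+u\|Y+u)\to0$ as $u\to\infty$, because $\log(X+u)-\log(Y+u)=(X-Y)/u+O(u^{-2})$. If $X=Y+TT^\dagger$, Sylvester's identity shows that the ratio of determinants equals $\det\big(\mathbb 1+T^\dagger(Y+u)^{-1}T\big)$. Writing $\ell(y)=y-\log(1+y)$, we obtain

$$D(Y+TT^\dagger\|Y)=\int_0^\infty\operatorname{Tr}\,\ell\big(T^\dagger(Y+u)^{-1}T\big)\,du.\tag{12}$$

Choose $Y=K_m\otimes\sigma$ and $T=|v_m\rangle\otimes\rho^{1/2}$. Then $TT^\dagger=P_m\otimes\rho$ and

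$$T^\dagger(Y+u)^{-1}T=\rho^{1/2}g_m(u,\sigma)\rho^{1/2}.$$

By (11), this positive matrix is bounded above by $u^{-1/\alpha}W$ and converges to it, where $W=\rho^{1/2}\sigma^{-\theta}\rho^{1/2}$. Since $\ell$ is nonnegative and increasing on $[0,\infty)$, the min-max principle bounds the integrand of (12) by $\operatorname{Tr}\ell(u^{-1/\alpha}W)$.

This bound is integrable. For an eigenvalue $x>0$ of $W$, substitute $y=xu^{-1/\alpha}$ and integrate by parts:

$$\int_0^\infty\ell(xu^{-1/\alpha})\,du=x^\alpha\int_0^\infty\alpha y^{-\alpha-1}\ell(y)\,dy=x^\alpha\int_0^\infty\frac{y^{1-\alpha}}{1+y}\,dy=\frac{\pi x^\alpha}{\sin\big(\pi(\alpha-1)\big)}.$$

The boundary terms vanish and the integrals converge because $1<\alpha<2$. Zero eigenvalues contribute nothing. Dominated convergence in (12) now gives

$$\lim_{m\to\infty}D(K_m\otimes\sigma+P_m\otimes\rho\,\|\,K_m\otimes\sigma)=\frac{\pi\operatorname{Tr}W^\alpha}{\sin\big(\pi(\alpha-1)\big)}.$$

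Finally, $W$ has the same spectrum as $\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2}$, so $\operatorname{Tr}W^\alpha=\widetilde Q_\alpha(\rho\|\sigma)$. ∎

### C. Derivation of the monogamy inequality (Theorem 1)

**Orders $1<\alpha<2$.** Call the auxiliary system $C$, and put

$$\Omega_{CAB}=K_m\otimes\sigma\otimes\tau+P_m\otimes\rho.$$

By Theorem 2, up to a common positive factor, each term of (6) is a limit of relative entropies. These arise from $D(\Omega\|K_m\otimes\sigma\otimes\tau)$ by applying neither, both or one of the channels to the two arguments. It suffices to prove the inequality for these four relative entropies at fixed $m$.

Expand

$$\begin{aligned}D(\Omega\|K_m\otimes\sigma\otimes\tau)={}&\operatorname{Tr}\Omega\log\Omega-\operatorname{Tr}\Omega_C\log K_m\\&-\operatorname{Tr}\Omega_A\log\sigma-\operatorname{Tr}\Omega_B\log\tau-\operatorname{Tr}(P_m\otimes\rho).\end{aligned}$$

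Every term after the first is affected by at most one of the two channels. All those terms therefore cancel between the two sides of the inequality. The remaining difference is $\operatorname{Tr}\Omega$ times

$$S(CA'B)+S(CAB')-S(CAB)-S(CA'B'),$$

where $S$ denotes von Neumann entropies of the state $\Omega/\operatorname{Tr}\Omega$ and its images. Dilate the channels to isometries $A\to A'E$ and $B\to B'F$. The expression becomes

$$S(CA'B'F)+S(CA'B'E)-S(CA'B'EF)-S(CA'B')=I(E:F|CA'B'),$$

which is nonnegative by strong subadditivity [3].

**Order two.** Equip the space of all complex matrices with the inner product

$$\langle X,Y\rangle_\sigma=\operatorname{Tr}X^\dagger\sigma^{-\beta}Y\sigma^{\beta-1}.$$

Petz's theorem on monotone metrics [21], applied to the operator monotone function $t^\beta$, states that $\langle\mathcal NX,\mathcal NX\rangle_{\mathcal N\sigma}\le\langle X,X\rangle_\sigma$ for every channel $\mathcal N$ and every complex $X$. Thus $\mathcal N^*\mathcal N\le\mathrm{id}$ and $\mathcal M^*\mathcal M\le\mathrm{id}$, with adjoints taken in these inner products.

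The inner product for $\sigma\otimes\tau$ is the tensor product of those for $\sigma$ and $\tau$, a fact also used in the tensorization arguments of [22]. The left side of (6) minus the right side is therefore

$$\big\langle\rho,\ \big[(\mathrm{id}-\mathcal N^*\mathcal N)\otimes(\mathrm{id}-\mathcal M^*\mathcal M)\big]\rho\big\rangle_{\sigma\otimes\tau}\ \ge\ 0.$$

This covers every $Q_{2,\beta}$, including $\widetilde Q_2$. ∎

### D. Proof of the classification (Theorem 3)

Sufficiency is Theorem 1. For necessity, assume that $Q$ satisfies (R1)–(R4) and that (5) holds for classical $A$ and $A'$. Write $\Phi=Q/(\alpha-1)$. From (R3) and (R4),

$$Q(r\rho\|s\sigma)=r^\alpha s^{1-\alpha}Q(\rho\|\sigma)\qquad(r\ge0,\ s>0).\tag{13}$$

**Step 1: the loss in a channel is convex.** We claim that, whenever $\sigma>0$ and $\mathcal M\sigma>0$, the function

$$G(\rho)=\Phi(\rho\|\sigma)-\Phi(\mathcal M\rho\|\mathcal M\sigma)$$

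is convex on the positive semidefinite cone.

First let $\sigma,\omega_0,\omega_1$ be states, and let $\bar\omega=(1-\lambda)\omega_0+\lambda\omega_1$ with $0<\lambda<1$. For small $\varepsilon>0$, the matrix $\omega_2=(\sigma-\varepsilon\bar\omega)/(1-\varepsilon)$ is a state. Consider

$$\rho_{AB}=\sum_{x=0}^2p_x|x\rangle\langle x|\otimes\omega_x,\qquad p=\big(\varepsilon(1-\lambda),\ \varepsilon\lambda,\ 1-\varepsilon\big).$$

Its marginal on $B$ is $\sigma$. By (R2) and (13), $J(A:B)-J(A:B')=\sum_xp_xG(\omega_x)$. Let $\mathcal N$ merge the labels $0$ and $1$. Then

$$J(A':B)-J(A':B')=\varepsilon G(\bar\omega)+(1-\varepsilon)G(\omega_2),$$

and (5) gives $(1-\lambda)G(\omega_0)+\lambda G(\omega_1)\ge G(\bar\omega)$.

For unnormalized matrices, use (13) to rescale so that $\operatorname{Tr}\omega_0,\operatorname{Tr}\omega_1\le1$ and $\operatorname{Tr}\sigma=1/2$. Replace each matrix $X$ by the state $X\oplus(1-\operatorname{Tr}X)$. Extend $\mathcal M$ to act as the identity on the added dimension and to delete the off-diagonal blocks. The replacement is affine, and the added block cancels in $G$ by (R2). This proves the claim.

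**Step 2: three consequences.** For $\sigma,\sigma'>0$ and $Z\ge0$, the following functions of $\rho\ge0$ are convex:

- **(a)** $\Phi(\rho\|\sigma)$;
- **(b)** $\Phi(\rho\|\sigma)-\Phi(\rho+Z\|\sigma+\sigma')$;
- **(c)** $\Phi(\rho\|\sigma)-\Phi(\rho+Z\|\sigma)$.

For (a), take $\mathcal M=\operatorname{Tr}$ and note that $r^\alpha/(\alpha-1)$ is convex. For (b), apply Step 1 to $\rho\oplus Z$ and $\sigma\oplus\sigma'$, with the partial trace that adds the two blocks. For (c), set $\sigma'=\delta\sigma$ in (b) and let $\delta\to0$, using (13).

For numbers, the second derivative in (b) gives

$$r^{\alpha-2}s^{1-\alpha}\ge(r+z)^{\alpha-2}(s+s')^{1-\alpha}\qquad(r,s,s'>0,\ z\ge0).$$

Taking $z=0$ forces $\alpha>1$, and letting $s'\to0$ forces $\alpha\le2$. In particular, (a)–(c) also hold with $Q$ in place of $\Phi$. From now on, write $q(\rho)=Q(\rho\|\sigma)$. As a finite convex function, $q$ is locally Lipschitz on the open cone $\rho>0$.

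**Step 3: orders $1<\alpha<2$.** Let $X>0$ and $Z\ge0$. By (c), the function $\varphi(t)=q(tX)-q(tX+Z)$ is convex on $[0,\infty)$. As $t\to\infty$,

$$\varphi(t)=t^\alpha\big[q(X)-q(X+Z/t)\big]=O(t^{\alpha-1})=o(t).$$

Convexity gives $\varphi(1)\le(1-1/t)\varphi(0)+\varphi(t)/t$ for $t\ge1$, so $\varphi(1)\le\varphi(0)$. Since $q(0)=0$, this reads

$$q(X)+q(Z)\le q(X+Z).\tag{14}$$

Let $\sigma$ have $k$ distinct eigenvalues, with spectral projections $\Pi_1,\dots,\Pi_k$. With $U=\sum_le^{2\pi il/k}\Pi_l$, the pinching map is

$$\mathcal P(\rho)=\sum_l\Pi_l\rho\,\Pi_l=\frac1k\sum_{j=0}^{k-1}U^j\rho\,U^{-j}.$$

By (a) and (R1), $q(\mathcal P\rho)\le q(\rho)$. Since $\mathcal P\rho$ commutes with $\sigma$, the value $q(\mathcal P\rho)$ is given by the classical formula. In particular $q\ge0$.

The expression for $\mathcal P$ also shows that $k\mathcal P\rho\ge\rho$. Apply (14) with $Z=\rho$ and $X=k\mathcal P\rho-\rho+\varepsilon\sigma$ to get $q(\rho)\le q(k\mathcal P\rho+\varepsilon\sigma)$. The right side is again classical, so we may let $\varepsilon\to0$. Thus

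$$Q(\mathcal P\rho\|\sigma)\le Q(\rho\|\sigma)\le k^\alpha Q(\mathcal P\rho\|\sigma).$$

The same bounds hold for $\widetilde Q_\alpha$, which is monogamous by Theorem 1 and agrees with $Q$ on commuting pairs. Therefore

$$k^{-\alpha}\widetilde Q_\alpha(\rho\|\sigma)\le Q(\rho\|\sigma)\le k^\alpha\widetilde Q_\alpha(\rho\|\sigma).$$

Apply this to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. If $\sigma$ has size $d$, then $\sigma^{\otimes n}$ has at most $(n+1)^d$ distinct eigenvalues. Using (R3), taking $n$th roots and letting $n\to\infty$ gives $Q=\widetilde Q_\alpha$.

**Step 4: at order two, $q$ is a quadratic form.** For Hermitian $Y$ and $\rho\pm Y\ge0$, put

$$\Delta_Y(\rho)=q(\rho+Y)+q(\rho-Y)-2q(\rho).$$

This is nonnegative by (a), and nonincreasing in $\rho$ in the operator order by (c). Let $2b(Y)$ be its infimum over $\rho$. If $\rho>0$, then $\rho/t$ eventually dominates any given matrix as $t\downarrow0$. By (13),

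$$t^{-2}\Delta_{tY}(\rho)=\Delta_Y(\rho/t)\longrightarrow2b(Y).$$

So $t\mapsto q(\rho+tY)-b(Y)t^2$ is continuous and has zero second symmetric derivative throughout the interval where $\rho+tY>0$. By Schwarz's theorem [23], such a function is affine.

Hence $q$ is a polynomial of degree at most two on every segment in the open cone. Lagrange interpolation in each real coordinate shows that $q$ is a polynomial on a small box. Its total degree is at most two, because this is so on every line. Following segments out of the box extends the formula to the whole open cone. By homogeneity, the polynomial is a quadratic form $\hat q$.

It remains to treat singular $Z\ge0$. For $X>0$, both $q(Z+tX)$ and $q(tX)-q(Z+tX)$ are convex in $t\ge0$. The limit of each as $t\downarrow0$ is therefore at most its value at $0$. These two statements read $\hat q(Z)\le q(Z)$ and $-\hat q(Z)\le-q(Z)$. Thus $q=\hat q$ on the closed cone.

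**Step 5: identification of the quadratic form.** Let $\sigma=\operatorname{diag}(s_1,\dots,s_d)$. Invariance under diagonal unitaries leaves only terms $\rho_{ii}\rho_{jj}$ and $|\rho_{ij}|^2$ in $\hat q$. The former are fixed by the classical values on diagonal $\rho$. Taking $\rho$ supported on two basis vectors, (R1) and (R2) show that the coefficient of $|\rho_{ij}|^2$ depends only on $s_i$ and $s_j$. Hence

$$Q(\rho\|\sigma)=\sum_{i,j}\kappa(s_i,s_j)\,|\rho_{ij}|^2.$$

Here $\kappa$ is symmetric, and it is homogeneous of degree $-1$ by (13). Also $\kappa(s,s)=1/s$, off the diagonal as well as on it, because every $\rho$ commutes with $s\mathbb 1$. We can therefore write

$$\kappa(s,s')=(ss')^{-1/2}\,c\big(\log(s/s')\big),\qquad c\text{ even},\quad c(0)=1.$$

By (b) with $Z=0$, the quadratic form $Q(\cdot\|\sigma)-Q(\cdot\|\sigma+\sigma')$ is positive semidefinite. So $\kappa$ does not increase when both arguments strictly increase. By homogeneity, the same is true when only one increases. Thus $e^{-x/2}c(x)$ is nonincreasing and, by evenness, $e^{x/2}c(x)$ is nondecreasing. It follows that $c>0$ and that $\log c$ is $\frac12$-Lipschitz.

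Both sides of (R3) are now polynomials in the entries of $\rho$ and $\rho'$, so the identity extends to all Hermitian matrices. Take both to be the Pauli matrix $|0\rangle\langle1|+|1\rangle\langle0|$, with $\sigma=\operatorname{diag}(e^x,1)$ and $\sigma'=\operatorname{diag}(e^y,1)$. The result is d'Alembert's equation

$$c(x+y)+c(x-y)=2c(x)c(y).$$

Its continuous real solutions with $c(0)=1$ are $\cos\gamma x$ and $\cosh\gamma x$ [24]. Positivity and the Lipschitz bound leave $c(x)=\cosh\gamma x$ with $0\le\gamma\le1/2$. Setting $\beta=\frac12-\gamma$ gives

$$\kappa(s,s')=\tfrac12\big(s^{-\beta}s'^{\,\beta-1}+s^{\beta-1}s'^{\,-\beta}\big),$$

that is, $Q=Q_{2,\beta}$. ∎

## References

[1] M. Capela, L. C. Céleri, K. Modi and R. Chaves, *Monogamy of temporal correlations: Witnessing non-Markovianity beyond data processing*, arXiv:1910.04236.

[2] M. Capela, L. C. Céleri, R. Chaves and K. Modi, *Quantum Markov monogamy inequalities*, arXiv:2108.11533.

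[3] E. H. Lieb and M. B. Ruskai, J. Math. Phys. **14**, 1938 (1973).

[4] D. Petz, Rep. Math. Phys. **23**, 57 (1986).

[5] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013).

[6] M. M. Wilde, A. Winter and D. Yang, Commun. Math. Phys. **331**, 593 (2014).

[7] K. M. R. Audenaert and N. Datta, J. Math. Phys. **56**, 022202 (2015).

[8] K. Matsumoto, *A new quantum version of f-divergence*, arXiv:1311.4722.

[9] R. Rubboli, B. Regula, M. Berta, L. Lami and M. Tomamichel, *Entropic measures of quantum information*, arXiv:2611.08254.

[10] R. Latała and K. Oleszkiewicz, *Between Sobolev and Poincaré*, Lecture Notes in Math. **1745**, 147 (2000).

[11] S. Masiha, A. Gohari and M. H. Yassaee, *f-divergences and their applications in lossy compression and bounding generalization error*, arXiv:2206.11042.

[12] J. Pitrik and D. Virosztek, *On the joint convexity of the Bregman divergence of matrices*, arXiv:1405.7885.

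[13] R. Y. Chen and J. A. Tropp, Electron. J. Probab. **19**, no. 27 (2014).

[14] M. Berta, K. P. Seshadreesan and M. M. Wilde, J. Math. Phys. **56**, 022205 (2015).

[15] R. Rubboli, A. Arqand and M. M. Wilde, *Log-Euclidean Rényi conditional mutual information*, arXiv:2609.34699.

[16] M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016), Chap. 4.

[17] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf and F. Verstraete, J. Math. Phys. **51**, 122201 (2010).

[18] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, 2005).

[19] A. J. Hoffman, *On simple linear programming problems*, Proc. Sympos. Pure Math. **7**, 317 (1963).

[20] M. Mosonyi and T. Ogawa, Commun. Math. Phys. **334**, 1617 (2015).

[21] D. Petz, *Monotone metrics on matrix spaces*, Linear Algebra Appl. **244**, 81 (1996).

[22] S. Beigi, J. Math. Phys. **54**, 082202 (2013); Y. Cao and J. Lu, Quantum **3**, 199 (2019).

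[23] A. Zygmund, *Trigonometric Series*, Vol. I (Cambridge University Press, 1959).

[24] J. Aczél, *Lectures on Functional Equations and Their Applications* (Academic Press, 1966).
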